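# Tight Conditional Lower Bounds for Routing with Multiport Terminals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Routing a net whose $k$ terminals each offer several ports is the group Steiner problem. It can be approximated within $O(\log^2 k)$ in polynomial time, and within $O(\log^2 k/\log\log k)$ in quasi-polynomial time. We prove that the polynomial-time bound is optimal up to a constant factor, assuming that satisfiability of CNF formulas with $N$ variables and polynomially many clauses of unbounded width requires randomized time $2^{\Omega(N)}$. Under this hypothesis, every algorithm with runtime $O(n^C)$ has performance ratio $\Omega(\log^2 k/\log C)$, even on trees and even in the rectilinear plane. On trees with $n=k^{O(1)}$ nodes, the dependence on $C$ is also optimal. Assuming instead the randomized Satisfiability Hypothesis, we show that polynomial time cannot achieve the quasi-polynomial-time ratio.**

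***Index Terms*—Group Steiner problem, hardness of approximation, multiport terminals, rectilinear routing, Steiner trees.**

## I. Introduction

A terminal in a circuit layout can often be reached at any of several ports. A router must then choose the ports as well as the wires between them. Reich and Widmayer [2] modeled this task as follows.

**The Group Steiner Problem:** given an undirected graph with $n$ nodes and nonnegative edge costs, and $k$ disjoint groups of nodes (ports), find a cheapest tree that meets every group.

In the *rectilinear* version, the $n$ ports are points in the plane and wire length is measured in the Manhattan metric.

Helvig, Robins, and Zelikovsky [1] obtained the first sublinear performance ratio, $O(\sqrt k\log k)$. They set it against the $\ln k$ lower bound inherited from set cover and asked for better bounds. Garg, Konjevod, and Ravi [3] achieved $O(\log n\log k)$ on trees, and Hajiaghayi and Yun [4] recently extended that ratio to all graphs. Belgi and Nutov [5] improved it to $O(\log^2 k)$. In quasi-polynomial time the ratio drops to $O(\log^2 k/\log\log k)$ [6], [7].

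On the negative side, Halperin and Krauthgamer [8] excluded ratio $\log^{2-\epsilon}k$ unless NP has quasi-polynomial-time Las Vegas algorithms. Under stronger assumptions, including the Projection Games Conjecture, their bound becomes $\Omega(\log^2 k/\log\log k)$ [7]. In the plane, Safra and Schwartz [10] excluded constant ratios unless P = NP. The natural linear program has integrality gap $\Omega(\log^2 k)$ [9]. The reductions of [7], [8] cannot reach this value, because they apply equally to quasi-polynomial-time algorithms, which beat it.

In this paper we determine the best polynomial-time ratio, subject to a hypothesis on satisfiability. We use two hypotheses, both stated for bounded-error randomized algorithms.

- **Polynomial-clause CNF-ETH** (see [11]): for some constants $b,\rho>0$, satisfiability of CNF formulas with $N$ variables and at most $N^b$ clauses of arbitrary width cannot be decided in time $O(2^{\rho N})$.
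- **Satisfiability Hypothesis (SH)** [12], [13]: for no $\epsilon>0$ can satisfiability of CNF formulas of length $L$ be decided in time $2^{O(L^{1-\epsilon})}$.

We avoid the Exponential Time Hypothesis for 3-SAT, in view of the subexponential algorithms announced recently (see [13]).

Under the first hypothesis, we prove that runtime $O(n^C)$ forces ratio $\Omega(\log^2 k/\log C)$. Together with [5], this makes the polynomial-time approximability of the group Steiner problem $\Theta(\log^2 k)$. Under SH, we prove that no polynomial-time algorithm has ratio $O(\log^2 k/\log\log k)$. Both lower bounds hold on trees and in the rectilinear plane.

The difficulty is that we must encode an assignment of more than $C\log n$ bits, while a root-to-leaf path in our tree records only $O(\log n)$ bits. A solution can reveal many bits through the branches that it takes beside a path, but nothing obliges it to respect those bits further down. We impose this obligation by sampling the assignment repeatedly, in blocks of doubling size, and designing groups that compare successive samples. The losses in our analysis decay so quickly with the block size that they sum to a constant factor.

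Several ingredients come from earlier work. Groups generated by a branching process appear in [8], [9]. Our comparison test is a product of copies of the set cover gadget of Lund and Yannakakis [14], and its use of subsets was suggested by the gap examples in [15], [16]. The recent lower bounds for directed Steiner trees [4], [11] also penalize false claims about choices that a node does not record, and [11] uses a sum-check protocol. Those constructions rely on merging paths, which a tree does not have. The hierarchy of tests and its analysis in Section IV are the new part of this paper.

Section II introduces the trees that we use, and Section III gives a protocol for checking a formula. Section IV shows that a cheap solution rarely meets a random group. Section V turns this into a gap for meeting all groups, and Section VI lays the instances out in the plane. Section VII derives the main theorems, and the Appendix gives a matching algorithm for trees. Logarithms are binary, and implied constants are absolute unless stated otherwise.

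## II. Question Trees and Random Groups

A *question tree* is specified by a sequence of *steps*. Step $t$ has an even number of questions, at least eight, and an answer set $A_t$ of even size. The set $Q_t$ contains $|A_t|/2$ copies of each question. The copies are needed only in Section VI. Note that a step with two answers has no repeated questions.

A node of depth $t-1$ has one child for each pair $(q,a)\in Q_t\times A_t$. Certain nodes may be *forbidden*, and they are removed together with their descendants. The nodes reached after the last step are the *bottom* nodes. A node $u$ of depth $t$ has weight
$$\mu(u)=\mu_t=\prod_{i\le t}|Q_i|^{-1}.$$

A *solution* is any subtree $F$ containing the root, and $cost(F)=\sum_{u\in F}\mu(u)$. A *strategy* is a solution in which every nonbottom node has exactly one child for each $q\in Q_t$, with the same answer for all copies of a question. A strategy has weight one at every depth, so its cost is the number of steps plus one. A general solution may skip questions or give several answers to them.

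We generate a random group with *particles*. A particle sits at a node and has a state. Independently of all other particles, it makes random choices and places offspring at children of its node. Offspring placed at forbidden nodes disappear. The process starts with one particle at the root, and the group consists of the bottom nodes that receive a particle.

Fix a solution $F$. Let $p(\pi)$ be the probability that particle $\pi$, or one of its descendants, occupies a bottom node of $F$. We work with
$$h(\pi)=1-\sqrt{1-p(\pi)},$$
which satisfies $p/2\le h\le 1$ and vanishes outside $F$. The following lemma lets us bias the choices of a particle at a quadratic price.

*Lemma 1:* For a particle $\pi$ at a nonbottom node, let $H=1-\prod_{\pi'}(1-h(\pi'))$, where $\pi'$ ranges over its offspring. Let $g$ be a function of the random choices of $\pi$ with $|g|\le 1$ and $\mathbb E g=0$. Then
$$h(\pi)\le \mathbb E[(1-g)H]+\tfrac12\mathbb E g^2 .$$

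*Proof:* Independence of the offspring gives $(1-h(\pi))^2=\mathbb E(1-H)^2$. By the Cauchy–Schwarz inequality,
$$1-\mathbb E[(1-g)H]=\mathbb E[(1-g)(1-H)]\le\sqrt{1+\mathbb E g^2}\,\bigl(1-h(\pi)\bigr).$$
The last expression is at most $1-h(\pi)+\frac12\mathbb E g^2$. □

We will also use the bounds $H\le 1$ and $H\le\sum_{\pi'}h(\pi')$.

## III. Checking a Formula with Short Messages

A *shallow formula* on $N$ variables is a complete binary tree of NAND gates, of depth $d\le N^{1/10}$, whose leaves are literals or constants. A CNF formula with $N^{O(1)}$ clauses converts in polynomial time to one with $d=O(\log N)$. From now on, $\Phi$ is a shallow formula and $N$ is sufficiently large.

We need a protocol in which a verifier checks $\Phi$ with far fewer than $N$ bits of communication. Each round consists of a uniformly random question followed by the answer of a prover. The construction combines standard tools: the layer-by-layer reduction of [17], the folding of inner products from [18], and a column test in the style of [19].

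*Lemma 2:* Let $\gamma=1/200$. There is a power of two $M$ with $N\le M\le 32N$, and a partition of $[M]=\{1,\dots,M\}$ into equal *columns*, with the following property. For every $\ell\ge1$ there is a protocol with $O(N^{1/5})$ rounds and $O(\ell N^{9/10})$ bits. Its last question names $\ell$ independent uniform columns, and its last answer gives a bit for each position of each named column. The verdict is computable from the transcript in time $\ell\,2^{O(N^{9/10})}$. Moreover:

1) If $\Phi$ is satisfiable, then there are a string $y\in\{0,1\}^M$ and a prover who is always accepted and whose last answer agrees with $y$.
2) If $\Phi$ is unsatisfiable, fix any $y\in\{0,1\}^M$. After each partial transcript, we can declare a set of next questions *lucky*, of probability at most $\max(M^{-2},e^{-\ell/200})$, so that the following holds. In every accepted transcript without a lucky question, at least a $\gamma$ fraction of the bits in the last answer disagree with $y$.

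*Proof:* Let $w$ be the least power of two with $w\ge N^{1/10}$, and let $r$ be the least power of two with $rw\ge N$. After adding unused variables, we regard an assignment as a matrix $X\in\mathbb F_2^{r\times w}$.

For every $a$, the greedy Gilbert–Varshamov construction gives, in time $2^{O(a)}$, a binary linear code of dimension $a$, length $4a$, and relative distance at least $1/5$. Let $\Gamma$ be the generator matrix for $a=w$, and let Enc be the encoder for $a=r$. The intended string $y$ consists of the $4w$ columns $\mathrm{Enc}((X\Gamma)_j)$, so $M=16rw$. Let $\mathbb F$ be the field of order $2^{8w}$. Expanding in a basis over $\mathbb F_2$ shows that $\Gamma$ keeps its distance over $\mathbb F$.

The protocol has three phases. We insert dummy messages where needed to make questions and answers alternate.

*Phase 1.* Let $v_i$ be the vector of the $2^i$ values at depth $i$ of $\Phi$. The verifier maintains a *claim*, initially $v_0=1$. In characteristic two, the NAND of $a$ and $b$ is $1+ab$. A linear claim about $v_i$ is therefore equivalent to a claim
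$$\langle Pv,Rv\rangle=c,\qquad v=v_{i+1},$$
where $P$ and $R$ are known matrices over $\mathbb F$ with $2^i$ rows.

While there is more than one row, split the matrices into upper and lower halves $P_0,P_1$ and $R_0,R_1$. The polynomial
$$\langle (P_0+zP_1)v,\,(zR_0+R_1)v\rangle$$
has degree at most two, and its coefficient of $z$ is $\langle Pv,Rv\rangle$. The prover sends a polynomial of degree at most two whose coefficient of $z$ must be $c$. The verifier picks $z\in\mathbb F$. The new claim is that the two polynomials agree at $z$, and it has half as many rows.

When one row is left, the prover sends $\alpha,\beta$, which must satisfy $\alpha\beta=c$. The verifier picks $z$ and adopts the linear claim $(P+zR)v=\alpha+z\beta$. Since $v_d$ is an affine function of $X$, after $O(d^2)$ rounds the claim has the form $\mathrm{tr}(L_0X)=c$, with $L_0\in\mathbb F^{w\times r}$ known.

*Phase 2.* The verifier picks $z\in\mathbb F$ and forms $L$ by appending the row $(1,z,\dots,z^{r-1})$ to $L_0$. The prover sends $Y\in\mathbb F^{(w+1)\times w}$, intended to be $LX$. It must satisfy $\sum_{j\le w}Y_{jj}=c$.

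*Phase 3.* The verifier names $\ell$ columns. The answer for column $j$ must be a codeword $\mathrm{Enc}(x)$ with $Lx=(Y\Gamma)_j$.

The phases use $O(d^2w)$, $O(w^3)$, and $O(\ell r)$ bits, respectively. Truthful answers for a satisfying assignment prove 1).

For 2), let $\mathrm{Enc}(Z_j)$ be a codeword nearest to column $j$ of $y$, and let $Z$ be the matrix with columns $Z_j$. At most one matrix $X$ has $X\Gamma$ agreeing with $Z$ on more than $9/10$ of the columns. Take this $X$ if it exists, and $X=0$ otherwise. The initial claim is false for $X$.

A question of Phase 1 is lucky if it turns a false claim into a true one. At most two values of $z$ do so.

For each set $J$ of columns on which $Z$ agrees with no matrix of the form $X'\Gamma$, fix a binary vector $\lambda_J$, supported on $J$, with $\Gamma\lambda_J=0$ and $Z\lambda_J\ne0$. Such a vector exists by linear duality. The question of Phase 2 is lucky if $(1,z,\dots,z^{r-1})Z\lambda_J=0$ for some such $J$. In both phases, a lucky question has probability at most $r2^{4w}/|\mathbb F|\le M^{-2}$.

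Suppose that the checks in these phases pass without a lucky question, and let $J=\{j: LZ_j=(Y\Gamma)_j\}$. Every $\lambda$ supported on $J$ with $\Gamma\lambda=0$ satisfies $LZ\lambda=0$. Hence $Z$ agrees on $J$ with some $X'\Gamma$. If $J$ held more than $9/10$ of the columns, then $X'=X$, and $(LX-Y)\Gamma$ would vanish on $J$. This would force $Y=LX$ and make the last claim true. So at least $1/10$ of the columns lie outside $J$.

In this situation, the last question is lucky if fewer than $\ell/20$ of its columns lie outside $J$. By Hoeffding's inequality, this has probability at most $e^{-\ell/200}$. For $j\notin J$, an accepted answer is a codeword other than $\mathrm{Enc}(Z_j)$, so it differs from column $j$ of $y$ in at least $1/10$ of its positions. This gives the fraction $\gamma$. □

## IV. A Gap for Meeting One Random Group

We now construct a sequence of steps, called a *stage*. It causes no loss when $\Phi$ is satisfiable. Otherwise it reduces the weighted sum of the values $h$ by a constant factor, up to a small additive term. We will then place many stages in series.

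Write bits as signs $\pm1$, and fix $S\ge1$ with $M/2^S\ge8$. For $0\le s\le S$, cut $[M]$ into $2^{S-s}$ equal intervals, called the *blocks of scale $s$*. Let $\ell_s$ be the least power of two with $\ell_s\ge(s+1)^6$, and put
$$\epsilon_s=\frac{2^{-s}+2^{s-S}}{16},\qquad\text{so that}\qquad \sum_{s=0}^S\epsilon_s\le\frac14 .$$

A *stage of order $S$* begins with one step for each block, taken in postorder of the binary tree of blocks.

- At scale 0, the question names one uniform position in the block.
- At scale $s\ge1$, it names $\ell_s$ independent uniform positions from each half of the block.

Each occurrence of a position in a question is a *slot*, and an answer assigns an arbitrary sign to every slot. The stage ends with the rounds of Lemma 2, with $\ell=\ell_S$. Nodes at which the verifier rejects are forbidden.

Each block $I$ of scale $s$ is read twice. A *reading* is a set of slots of one step, divided into $\ell_s$ *cells* of equal size.

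- The *early reading* uses all slots in the step of $I$. At scale 0 it has a single cell. Otherwise, cell $i$ contains the $i$th slot from each half.
- For $s<S$, the *late reading* uses the $\ell_{s+1}$ slots drawn from $I$ in the step of its parent, divided into cells in a fixed way. For $I=[M]$, it uses the last step of the stage, with one cell for each named column.

A *marking* of a reading selects one slot from every cell. All readings have the following property.

**(U)** For a uniform question and an independent uniform marking, the $\ell_s$ marked positions are independent and uniform in $I$.

A particle is either *free* or *waiting* for a block. It enters the stage free, and it has three kinds of moves.

- *Launch.* At the step of a block $I$ of scale $s$, a free particle launches a test with probability $\epsilon_s$. It draws a uniform *seed* $(j_i,b_i)_{i\le\ell_s}\in(I\times\{\pm1\})^{\ell_s}$. Then, for every subset $U\subseteq[\ell_s]$, it draws a uniform question $q$ and marking of the early reading, conditioned on the marked position in cell $i$ being $j_i$ for all $i\in U$. It places an offspring at every child $(q,a)$ whose marked sign in cell $i$ is $b_i$ for all $i\in U$. This offspring waits for $I$ and remembers $U$ and the seed.
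- *Close.* At the late reading of $I$, a particle waiting for $I$ draws a uniform question $q$ and marking, conditioned on the marked position in cell $i$ being $j_i$ for all $i\notin U$. It places a free offspring at every child $(q,a)$ whose marked sign in cell $i$ is $-b_i$ for all $i\notin U$.
- *Plain move.* In every other case, the particle draws a uniform $q\in Q_t$ and places an offspring with its own state at every child $(q,a)$.

All particles are free at the end of the stage. We write $h(u)$ for the value of a free particle at node $u$.

*Lemma 3:* If $\Phi$ is satisfiable, then the stage has a strategy in which a particle entering the stage always has a descendant at its end.

*Proof:* Answer every slot according to the string $y$ of Lemma 2, and follow its prover in the protocol. A plain move always leaves an offspring in this strategy. At a launch, follow the offspring for $U=\{i:y_{j_i}=b_i\}$. Since $y_{j_i}=-b_i$ for $i\notin U$, the closing move also leaves an offspring in the strategy. □

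For the converse we need functions that nearly dominate the identity but have very small variance.

*Lemma 4:* Let $\gamma_s=\gamma/(8(s+1)^2)$, and let $\bar z_s$ be the mean of $\ell_s$ independent uniform signs. There are an absolute constant $K$ and functions $\phi_s:[-1,1]\to[-1,1]$, $s\ge0$, such that
$$\mathbb E\phi_s(\bar z_s)=0,\qquad \mathbb E\phi_s(\bar z_s)^2=O(8^{-s}),$$
$$\phi_s(z)\ge z-2\gamma_s,\qquad \sum_{s\ge0}\max_z\bigl(-\phi_s(z)\bigr)\le K.$$

*Proof:* By Hoeffding's inequality, the first two moments of $(\bar z_s-\gamma_s)_+$ are at most $\exp(-\gamma^2(s+1)^2/128)$. Thus its mean $\beta_s$ is at most $\gamma_s$ for all $s$ from some absolute constant $s_0$ on. Set $\phi_s(z)=z$ for $s<s_0$, and $\phi_s(z)=(z-\gamma_s)_+-\beta_s$ for $s\ge s_0$. All claims follow with $K=s_0+1$. □

*Lemma 5:* There are absolute constants $c_1\ge1$ and $\delta>0$ with the following property. Let $\Phi$ be unsatisfiable, let $F$ be any solution, and let a stage of order $S$ begin at $v\in F$. Among $v$ and its descendants in $F$, let $F^{in}$ contain the nodes from which a step of this stage is taken, and let $F^{out}$ contain those at which the stage ends. Then
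$$\mu(v)h(v)\le c_14^{-S}\sum_{u\in F^{in}}\mu(u)+(1-\delta)\sum_{u\in F^{out}}\mu(u)h(u).$$

*Proof:* We first extract a string from $F$. We then use Lemma 1 to discount every path according to its disagreement with that string.

*The reference string.* Consider a node about to take the step of a block $I$ of scale 0. For every $j\in I$, let $y_j$ be the answer to question $j$ whose child has the larger value of $h$, with ties broken in a fixed way. Thus the node determines $y$ on all of $I$. Each path through the stage determines a string $y\in\{\pm1\}^M$. Its restriction to any block is known before the question of that block is drawn, and all of it is known before the protocol begins. Lucky questions are defined with respect to this string.

*The schedule.* Toss an independent coin for each block, with heads probability $\epsilon_s$ at scale $s$, and go through the steps in order. A step is *open* if every previously selected block had its late reading before this step. A block is *selected* if its step is open and its coin shows heads. This describes the launch decisions along one line of descent.

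At most two blocks of each scale can prevent a given step from being open. Every step is therefore open with probability at least $1/2$. We consider three types of events $e$, and give each a size $\omega_e$:

- (a) block $I$ is selected, with $\omega_e=|I|/M$;
- (b) the step of a block $I$ of scale 0 is open but $I$ is not selected, with $\omega_e=|I|/M$;
- (c) a given round of the protocol is open, with $\omega_e=1$.

The probability $p_e$ is at least $\epsilon_s/2$ for type (a), and at least $1/4$ otherwise. Distinct events of type (a) require heads on distinct coins. Hence every set $\mathcal E$ of events satisfies
$$\Pr[\text{all events of }\mathcal E\text{ occur}]\le\prod_{e\in\mathcal E}4p_e. \tag{1}$$
Put $\zeta=\gamma/(64(2K+1)^2)$ and $\theta_e=\zeta\omega_e/p_e$. Since $\epsilon_s\ge2^{s-S}/16$, we have $\theta_e\le32\zeta\le1$.

*One step.* Attach a nonnegative factor $f$ to each offspring, where $e$ denotes the corresponding event.

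- (a) At a launch, $f=1-\theta_e\phi_s(\bar z)$, where $\bar z=\ell_s^{-1}\sum_i b_iy_{j_i}$.
- (b) At a plain move of a free particle at scale 0, $f=1-\theta_e$ if the answer differs from $y$.
- (c) At a move of a free particle in the protocol, $f=1-\theta_e$ if the question is lucky.

In all other cases $f=1$. We claim that
$$h(\pi)\le O(4^{-S})\cdot\mathbf 1[\pi\text{ is free}]+\mathbb E\sum_{\pi'}f(\pi')h(\pi'). \tag{2}$$

For a waiting particle, this is Lemma 1 with $g=0$.

For a free particle at the step of a block, let $g=\theta_e\phi_s(\bar z)$ if it launches, and $g=0$ otherwise. The signs $b_iy_{j_i}$ are independent and uniform, so $\mathbb Eg=0$. Since $\epsilon_s\ge 2^{-s}/16$,
$$\mathbb Eg^2=\epsilon_s\theta_e^2\,O(8^{-s})\le\frac{4\cdot 4^{s-S}}{\epsilon_s}\,O(8^{-s})=O(4^{-S}).$$
Apply Lemma 1 and the bound $H\le\sum h(\pi')$, except at a plain move at scale 0. There, let $h_1\ge h_2$ be the values of the two children, and let $\theta=O(2^{-S})$ belong to the event of type (b). We use
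$$H=h_1+h_2-h_1h_2\le h_1+h_2-h_2^2\le h_1+(1-\theta)h_2+\theta^2/4.$$

For a free particle in the protocol, take $g=0$, and use $H\le(1-\theta_e)H+1$ on lucky questions. Their probability is at most $\max(M^{-2},e^{-\ell_S/200})=O(4^{-S})$. This proves (2).

Now start one free particle at $v$, and weight each descendant by the product of the factors along its line of descent. Let $W(u)$ be the expected total weight of the free particles at $u$. Iterating (2) gives
$$h(v)\le O(4^{-S})\sum_{u\in F^{in}}W(u)+\sum_{u\in F^{out}}W(u)h(u). \tag{3}$$

*The weight of a path.* Fix the path from $v$ to $u$. A plain move at step $t$ follows it with probability $1/|Q_t|$. Next consider a test of a block $I$, with $\ell=\ell_s$. Suppose that its readings occur at steps $t,t'$ and admit $\nu,\nu'$ markings.

Fix $U$ and the two markings. Exactly one seed is compatible with them and with the path. For $i\in U$, the pair $(j_i,b_i)$ is the marked position and sign of the early reading. For $i\notin U$, it is the marked position and negated sign of the late reading. By (U), the probability of drawing this seed and these two marked questions is
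$$(2|I|)^{-\ell}\cdot\frac{|I|^{|U|}}{|Q_t|\,\nu}\cdot\frac{|I|^{\ell-|U|}}{|Q_{t'}|\,\nu'}=\frac1{|Q_t||Q_{t'}|}\cdot\frac1{2^{\ell}\nu\nu'}.$$
Thus a test contributes the same amount as two plain moves, multiplied by the average of its factor over uniform $U$ and uniform markings.

Define the *score* $\xi_e$ of an event as $\omega_e$ times the following quantity. For type (a), it is the average of $\phi_s(\bar z)$ just described. For type (b), it is the indicator that the answer on the path differs from $y$. For type (c), it is the indicator that the question on the path is lucky. Summing over schedules, we obtain
$$W(u)\le\frac{\mu(u)}{\mu(v)}\;\mathbb E\prod_e\Bigl(1-\mathbf 1_e\,\frac{\zeta\xi_e}{p_e}\Bigr). \tag{4}$$
Here $e$ ranges over the events completed by $u$, and a test is completed at its late reading. The inequality arises from including schedules that are still waiting at $u$.

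All factors in (4) are nonnegative, so lowering a score can only increase the right side. Expand the product and apply (1) to the terms of degree at least two. With $\eta=4\zeta\sum_e|\xi_e|$, these terms total at most $\exp(\eta)-1-\eta$. Therefore
$$\mathbb E\prod_e\Bigl(1-\mathbf 1_e\,\frac{\zeta\xi_e}{p_e}\Bigr)\le1-\zeta\sum_e\xi_e+\eta^2\qquad\text{if }\eta\le1. \tag{5}$$

Only type (a) has negative scores, and its sizes sum to one at each scale. By Lemma 4, the negative scores have total absolute value at most $K$. Lowering all positive scores to zero in (4) and (5) yields
$$W(u)\le3\mu(u)/\mu(v). \tag{6}$$

*The end of the stage.* Let $u\in F^{out}$. Let $early(I)$ and $late(I)$ be the fractions of slots in the two readings of $I$ whose signs on the path disagree with $y$. Each cell lies in $U$ with probability $1/2$, so the average of $\bar z$ is
$$\tfrac12\bigl(1-2\,early(I)\bigr)-\tfrac12\bigl(1-2\,late(I)\bigr)=late(I)-early(I).$$
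By Lemma 4, the test of $I$ has score at least
$$\frac{|I|}{M}\bigl(late(I)-early(I)-2\gamma_s\bigr).$$

If a block $J$ has halves $I$ and $I'$, then $early(J)=\frac12(late(I)+late(I'))$. At scale 0, the terms $early(I)$ cancel the scores of type (b). The sum therefore telescopes:
$$\sum_e\xi_e\ge late([M])+\#\{\text{lucky questions}\}-2\sum_s\gamma_s\ge\frac\gamma2 .$$
The last inequality uses $\sum_s\gamma_s\le\gamma/4$ and Lemma 2, which applies because $u$ is not forbidden.

Lower the positive scores, keeping them nonnegative, until the total is exactly $\gamma/2$. Then $\sum_e|\xi_e|\le2K+1$, and so $\eta^2\le\zeta\gamma/4$. Now (4) and (5) give
$$W(u)\le(1-\zeta\gamma/4)\,\mu(u)/\mu(v).$$
Substituting this bound and (6) into (3) proves the lemma with $\delta=\zeta\gamma/4$. □

We now choose a power of two $m$ with $8\le m\le N^{1/20}$, and put
$$T=M/m,\qquad \Lambda=T\log m .$$
Fix a constant integer $\kappa$ with $(1-\delta)^\kappa\le1/4$. The question tree $\mathcal T$ consists of $\kappa$ stages of order $\log T$, then $\kappa$ stages of order $\log T-1$, and so on down to order 1. Its random group is generated by a free particle at the root.

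*Theorem 1:* The tree $\mathcal T$ has $O(T)$ steps and $2^{O(\Lambda)}$ nodes. It can be built, and a group can be sampled, in time $2^{O(\Lambda)}$.

1) If $\Phi$ is satisfiable, then some strategy meets the group with probability one.
2) Otherwise, every solution $F$ meets the group with probability at most $2c_1\,cost(F)/T^2$.

*Proof:* A stage of order $S$ has $O(2^S+N^{1/5})$ steps. Including the copies, the total bit length of its questions and answers is
$$\sum_{s=0}^S2^{S-s}\,O\bigl(\ell_s\,(s+\log(M/2^S))\bigr)+O(\ell_SN^{9/10})=O\bigl(2^S\log(M/2^S)+N^{9/10}\log^6N\bigr).$$
Since $T\ge N^{19/20}$, the sums over all stages are $O(T)$ steps and $O(\Lambda)$ bits. A particle has at most $|A_t|^2$ offspring at step $t$, so there are $2^{O(\Lambda)}$ particles. This gives the size and time bounds. Part 1) follows from Lemma 3.

For 2), apply Lemma 5 to the stages in turn. A stage of order $S$ is preceded by at least $\kappa(\log T-S)$ stages, so its additive term is multiplied by at most $4^S/T^2$. The bottom nodes have $h\le1$ and are multiplied by at most $1/T^2$. Hence the root has $h\le c_1\,cost(F)/T^2$, and $p\le2h$ completes the proof. □

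## V. A Gap for Meeting All Groups

Theorem 1 gives a gap of $\Omega(T)$ for meeting a constant fraction of the groups. As in [8], [14], one additional step gains a further factor of $\Omega(\log k)$ when all groups must be met.

We use the following consequence of the PCP theorem [20] and parallel repetition [21]; see [22] for the regular form. Given a formula of size $\sigma$ and a number $0<\beta<1/2$, one can construct a *label cover* instance in time $\sigma^{O(\log(1/\beta))}$. It consists of a biregular bipartite multigraph, a label set, and a map $\tau_{e,x}$ on labels for every edge $e$ and endpoint $x$. A labeling satisfies $e=xx'$ if $\tau_{e,x}$ and $\tau_{e,x'}$ send the two labels to the same value. If the formula is satisfiable, then some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\beta$ fraction.

Apply this to $\Phi$ with $\beta=1/(256M^6)$, which takes time $2^{O(\Lambda)}$. Duplicating labels preserves both guarantees. So does replacing all vertices of one side by equally many copies, since a random choice of copies recovers a labeling with the same expected value. We may thus assume that both sides have the same size, at least four, and that the number of labels is even.

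Let $\mathcal T^+$ consist of one new step followed by the steps of $\mathcal T$. The new questions are the vertices, and the answers are the labels. We treat the copies in $Q_1$ as vertices too, so a random endpoint of a random edge is uniform in $Q_1$.

To generate a group, pick a uniform edge $e$. Assign each value of its two maps to one of its endpoints, independently and uniformly. For each endpoint $x$, place a free particle at the child $(x,a)$ whenever $\tau_{e,x}(a)$ is assigned to $x$.

*Lemma 6:* For a suitable $k=2^{\Theta(\Lambda)}$, sample $k$ independent groups in $\mathcal T^+$. If $\Phi$ is satisfiable, then a strategy of cost $O(T)$ meets them all. Otherwise, with probability at least $9/10$, every solution that meets them all costs more than $T^2\Lambda$.

*Proof:* In the satisfiable case, answer the first step with a labeling that satisfies every edge. The two labels on the chosen edge have the same image, so one of them receives a particle. Continue with the strategy of Theorem 1.

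In the unsatisfiable case, fix $F$ with $cost(F)\le T^2\Lambda\le M^3$. The *list* of a vertex $x$ is the set of children $(x,a)$ of the root that lie in $F$. For such a child $u$, let $p(u)$ be the probability that a free particle at $u$ reaches a bottom node of $F$. Theorem 1, applied below each $u$, gives $\sum_u\mu(u)p(u)\le2c_1\Lambda$.

On a random edge, the two lists have expected total size at most $2M^3$, and their values $p(u)$ have expected sum at most $4c_1\Lambda$. By Markov's inequality, at least half of the edges have total size at most $8M^3$ and sum at most $16c_1\Lambda$.

Label each vertex uniformly at random from its list, or arbitrarily if the list is empty. Any of these edges whose lists contain a satisfying pair is then satisfied with probability at least $1/(64M^6)$. Such edges therefore form at most a $64M^6\beta=1/4$ fraction of all edges. So at least $1/4$ of all edges obey both bounds and have no satisfying pair.

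On such an edge, partition the listed children into classes according to their images. Each class lies at a single endpoint. The classes therefore receive particles independently, each with probability $1/2$. A class whose values $p(u)$ sum to $P$ fails to reach a bottom node of $F$ with probability at least $1-\frac12\min(1,P)\ge e^{-P}$. Hence $F$ misses a random group with probability at least $\frac14e^{-16c_1\Lambda}$.

Let $n_0=2^{O(\Lambda)}$ be the number of nodes of $\mathcal T^+$, and choose $k=2^{\Theta(\Lambda)}$ with $k\ge4e^{16c_1\Lambda}(n_0+3)$. There are at most $2^{n_0}$ solutions. The probability that one of cost at most $T^2\Lambda$ meets all groups is at most $2^{n_0}e^{-n_0-3}<1/10$. □

To obtain a group Steiner instance on a tree, give the edge above each node $u$ the cost $\mu(u)$, and add the root as a singleton group. To make the groups disjoint, attach to each bottom node a separate zero-cost port for every group containing it. A solution $F$ then corresponds to a routing tree of cost $cost(F)-1$.

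## VI. Instances in the Rectilinear Plane

We assign to each node $u$ of $\mathcal T^+$ an axis-parallel square of side $\mu(u)$, starting from the unit square at the root.

Suppose that $u$ takes step $t$, and write $Q=|Q_t|$ and $A=|A_t|$. Our conventions ensure that $Q\ge4A$. Divide the square of $u$ into a grid with $Q/2$ rows and $Q/2$ columns, and choose two disjoint bands of $A$ consecutive rows. Assign half of the questions to each band, and give the $A/2$ copies of each question consecutive columns. The rows of a band correspond to the answers.

The square of a child is concentric with its grid cell and has half its side, namely $\mu(u)/Q=\mu_t$. The squares of distinct children are thus at distance at least $\mu_t$. Finally, for every bottom node, place one port for each group containing it at distinct points on the lower side of its square. All coordinates can be taken to be rationals with $O(\Lambda)$ bits.

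*Lemma 7:* If a strategy $F$ meets all groups, then there is a rectilinear routing tree of length at most $11\,cost(F)$. Conversely, a routing tree of length $\lambda$ yields a solution of cost at most $4\lambda+2$ that meets all groups.

*Proof:* For each nonbottom node $u$ of the strategy, draw a horizontal trunk across each band. Join both trunks to the center of the square of $u$ by one vertical segment. These wires have total length at most $3\mu(u)$.

The children chosen for the copies of one question occupy consecutive cells of a single row. Join their centers by a horizontal segment, and connect it vertically to the trunk. Each of these two segments has length at most $2A\mu(u)/Q$. There are $2Q/A$ questions, so together they add at most $8\mu(u)$. At a bottom node, length $2\mu(u)$ suffices to connect the center to all ports. The union of these wires is connected and meets all groups.

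Conversely, choose a port of each group on the routing tree. Walking around the tree orders these ports so that consecutive distances sum to at most $2\lambda$. Build $F$ by adding the root paths of the corresponding bottom nodes in this order. The first path has weight at most 2. If two consecutive paths first differ at depth $t$, then their ports are at distance at least $\mu_t$, and the second path adds weight at most $\sum_{i\ge t}\mu_i\le2\mu_t$. □

The same proof applies to the Euclidean metric.

## VII. Runtime Versus Performance Ratio

We can now state the reduction, which uses no complexity assumption.

*Theorem 2:* There is an absolute constant $c_2>0$ with the following property. Let $\Phi$ be a shallow formula on $N$ variables, with $N$ sufficiently large, and let $m$ be a power of two with $8\le m\le N^{1/20}$. In randomized time $2^{O((N/m)\log m)}$, one can construct a number $B$ and a group Steiner instance, on a tree or in the rectilinear plane as desired, such that:

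1) $\log k=\Theta((N/m)\log m)$ and $n\le k^{O(1)}$;
2) if $\Phi$ is satisfiable, then $OPT\le B$; and
3) otherwise, with probability at least $9/10$,
$$OPT>c_2\,\frac{\log^2k}{\log m}\,B,$$
where $OPT=\infty$ if some group is empty.

*Proof:* By Lemmas 6 and 7, we may take $B=O(T)$. In the unsatisfiable case, with probability at least $9/10$, both versions have $OPT>(T^2\Lambda-2)/4$. The ratio of these bounds is $\Omega(T\Lambda)=\Omega(\Lambda^2/\log m)$, and $\log k=\Theta(\Lambda)$. □

An algorithm that achieves ratio $c_2\log^2k/\log m$ with probability at least $2/3$ therefore decides satisfiability with bounded error. We reject if a group is empty. Otherwise, we accept exactly when the algorithm returns a feasible tree of cost at most $c_2B\log^2k/\log m$. This gives our main result.

*Theorem 3:* Assume randomized polynomial-clause CNF-ETH. There is a constant $c>0$ such that, for every constant $C\ge2$, no randomized algorithm with runtime $O(n^C)$ has performance ratio at most
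$$c\,\frac{\log^2k}{\log C}$$
for all sufficiently large $k$. In particular, no polynomial-time algorithm has ratio $o(\log^2k)$. Both statements hold on trees and in the rectilinear plane, even when $n=k^{O(1)}$.

*Proof:* Convert the given CNF formula into a shallow formula and apply Theorem 2. The reduction and the algorithm together take time $2^{aC(N/m)\log m}$ for an absolute constant $a$. Let $m\ge8$ be the least power of two with $aC(\log m)/m\le\rho$, where $\rho$ comes from the hypothesis. Then $\log m\le a'\log C$, where $a'$ depends only on $\rho$. With $c=c_2/a'$, we would decide satisfiability in time $O(2^{\rho N})$. □

The proof needs only the weaker assumption that satisfiability of shallow formulas has no randomized $O(2^{\rho N})$-time algorithm, for some $\rho>0$. Letting $m$ grow with $N$ gives a result under SH.

*Theorem 4:* Assume randomized SH. For every constant $a>0$ there is an $\epsilon>0$ such that no randomized algorithm with runtime $n^{O((\log n)^\epsilon)}$ has ratio at most $a\log^2k/\log\log k$ for all sufficiently large $k$. This holds on trees and in the rectilinear plane.

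*Proof:* Fix a rational $0<\epsilon\le\min(1/20,\,c_2/(2a))$. Regard a CNF formula of length $N$ as a shallow formula on $N$ variables. Let $m$ be the largest power of two with $m\le N^\epsilon$. For large $N$, we have $\log\log k\ge\frac12\log N$. The gap in Theorem 2 is then at least
$$\frac{c_2\log^2k}{2\epsilon\log\log k}\ge\frac{a\log^2k}{\log\log k}.$$
The logarithm of the total runtime is $O((N^{1-\epsilon}\log N)^{1+\epsilon})=O(N^{1-\epsilon^2/2})$, which contradicts SH. □

## VIII. Conclusion

Under randomized polynomial-clause CNF-ETH, the best polynomial-time performance ratio for routing a net with $k$ multiport terminals is $\Theta(\log^2k)$. The upper bound of [5] also applies in the plane, since restricting the tree to the ports loses at most a factor of two. Trees, the rectilinear plane, and arbitrary graphs therefore have the same order of approximability. Under either of our two hypotheses, quasi-polynomial time gives an asymptotically better ratio than polynomial time.

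Our constants are very large, so these bounds do not limit heuristics on nets of practical size. We leave open whether Theorem 3 follows from FPT $\ne$ W[1], and whether its dependence on $C$ can be matched on general graphs.

## Appendix: A Matching Tradeoff on Trees

We show that the factor $\log C$ in Theorem 3 is necessary. The argument is a version of the known technique of merging levels of a recursive decomposition [6], [7], [23], and we include it for comparison with the lower bound. We use the fact that the randomized rounding of [3] gives ratio $O(D\log k)$ in polynomial time on rooted trees of depth $D$; see also [9], [23].

*Theorem 5:* For every integer $C$ with $2\le C\le n$, the group Steiner problem on trees has a randomized algorithm with runtime $n^{O(C)}$ and ratio $O(\log n\log k/\log C)$.

*Proof:* Try every root, and discard the group containing it, if any. A *piece* is a connected set of edges, and its *top* is its node nearest the root. A piece with $e\ge2$ edges splits into two edge-disjoint pieces with at least $e/3$ edges each. Repeating this gives at most $3C$ subpieces with at most $\max(1,e/C)$ edges each. Decompose the whole tree recursively in this way, to depth $O(\log n/\log C)$.

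We build an auxiliary tree. It has nodes $(P,B)$, where $P$ is a piece and $B\subseteq P$ is a set of edges already paid for. Its root is the whole tree with $B=\emptyset$.

If $P$ is a single edge, then $(P,B)$ has one child. This child costs as much as $P\setminus B$ and belongs to the group, if any, of the lower endpoint of the edge.

Otherwise, $(P,B)$ has one child for every family of its subpieces. Let $B'$ consist of $B$ and the paths from the top of $P$ to the tops of those subpieces. The child costs as much as $B'\setminus B$. It has a zero-cost child $(P',B'\cap P')$ for each $P'$ in the family.

The auxiliary tree has size $n^{O(C)}$ and depth $O(\log n/\log C)$. Each of its rooted subtrees pays for a connected set of original edges that contains the root and meets the same groups. Conversely, given an optimal tree, always choose the family of subpieces that contain one of its edges. Only edges of the optimal tree are then paid for. The pieces containing any one edge form a chain, so no edge is paid for twice. The two optima are thus equal, and applying [3] to the auxiliary tree proves the theorem. □
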